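# Optimal Exponents for Regret and Client Selection in Incentivized Task Assignment with Large Crowds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OIC scheme of Ji, Cai, Chen and Zhang assigns tasks to $N$ strategic clients with unknown linear service qualities, with a regret bound of order $N\sqrt T$. We determine the price of making the dependence on $N$ polylogarithmic while the hired clients still converge to the equilibrium participants. We fix the context dimension $d\ge2$ and a positive lower bound on mean quality, and allow arbitrary sequences of bounded contexts. Call a round $\epsilon$-wrong if a client more than $\epsilon$ from the equilibrium participation threshold is wrongly hired or rejected. Up to factors polylogarithmic in $N$ and $T$, regret $T^\rho$ is attainable together with at most $\epsilon^{-a}$ such rounds, for every $\epsilon$, if and only if**

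$$a\ \ge\ 2+\frac{d(d+1)}{2(d+2)}\qquad\text{and}\qquad \rho\ \ge\ \frac12+\frac{d-1}{4a}.$$

**The lower bounds hold for every scheme, even with equal costs and at most two tasks per round. A modified hiring rule for OIC matches them. If selection errors are instead added to the regret, the optimal exponent of $T$ is $7/11$ for $d=2$ and $2/3$ for $d\ge3$.**

***Index Terms*—Task assignment, incentive mechanism, contextual bandits, lower bounds**

## I. Introduction

Crowdsourcing and advertising platforms often have far more workers than they can study one at a time. A platform learns about a worker only by hiring that worker, yet it wants to hire only those whose quality justifies their cost. For such platforms, a useful guarantee must remain meaningful as the crowd grows.

**Related work.** Ji *et al.* [1] combine the proportional-share Stackelberg game of Yang *et al.* [2] with linear confidence bounds [3]. Their scheme, OIC, has two aims: low regret in choosing tasks, and convergence to the clients' Nash equilibrium (NE). They state a regret bound of order $Nd\sqrt T$, up to logarithms, and remark that its dependence on $N$ is loose. They examine convergence experimentally.

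Several bandit models also separate acting from observing. Mannor and Shamir [4] treat side observations on a known graph, and Wen *et al.* [5] treat a combinatorial version. Paid observations lead to $T^{2/3}$ regret [6]. For linear contexts, Baudry *et al.* [7] obtain order $(Nd)^{1/3}T^{2/3}$ with $N$ arms and a fixed price per observation. Chen *et al.* [8] trade regret against incentive error in procurement auctions. We measure convergence by a finite-horizon form of the uniform-PAC criterion of Dann *et al.* [9], which counts the rounds with error above $\epsilon$. For a single linear bandit, He *et al.* [10] bound this count by $d^2/\epsilon^2$, up to logarithms.

These results do not say what is possible when the crowd is arbitrarily large and the right workers to hire are determined by an unknown equilibrium. To our knowledge, no matching bounds were known for that setting.

In this paper we find the optimal exponents for every fixed $d\ge2$, under worst-case contexts and up to factors polylogarithmic in $N$ and $T$. We make four contributions. (i) We prove a covering theorem for equilibria: at accuracy $\epsilon$, a crowd of any size can be learned in about $\epsilon^{-d(d+1)/(2(d+2))}$ groups. (ii) We use it to design a scheme that attains the whole region in the abstract. (iii) We prove that no scheme attains a point outside that region. In particular, the factor $N$ in [1] cannot be made polylogarithmic while selection errors obey a polynomial bound that is also polylogarithmic in $N$. (iv) We determine the optimal exponent for the sum of regret and selection errors.

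Several of our tools are borrowed. The covering proof adapts the polytope approximation of Dudley [11] and Bronshtein and Ivanov [12], and uses random hitting sets as in [13]. Our groups play the role of the cliques in [4]. Inducing prescribed shares by reweighting contestants is standard in contest design [14]. The lower bounds use Assouad's method [15] and Ingster's sparse mixtures [16].

Section II defines the problem. Section III gives the covering theorem and the scheme, Section IV gives the lower bounds, and Section V concludes. Full proofs are in the appendices.

## II. Model and Problem Formulation

### A. Online Task Assignment Model

We use the model of [1] with normalized vectors. Fix $d\ge2$, $q_{\min}\in(0,1)$, $\sigma>0$ and $\gamma>0$, and write $m=d-1$. An instance has $N\ge2$ clients and $T\ge2$ rounds. Client $i$ has a known unit cost $c_i>0$ and an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. Its mean quality on context $x$ is $q_i(x)=\langle x,\theta_i\rangle$. Round $t$ has three steps.

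(1) The server sees a finite set $\mathcal A_t$ of task contexts. Each $x\in\mathcal A_t$ satisfies $\|x\|\le1$ and $q_i(x)\ge q_{\min}$ for all $i$. These sets are fixed in advance and are otherwise arbitrary.

(2) The server picks $x_t\in\mathcal A_t$, a payment, and resource usages $r_{i,t}\ge0$. The *hired* clients are $H_t=\{i:r_{i,t}>0\}$.

(3) For each hired client, the server observes $q_i(x_t)$ plus conditionally zero-mean $\sigma$-subgaussian noise.

As in [1], clients do not falsify their data. We assume $\gamma>\frac{N}{N-1}\max_i c_i/q_{\min}$. This is the condition of [1], made strict so that payments are positive.

Constants in $O(\cdot)$ and $\Theta(\cdot)$, and constants written $C$, may depend on $d,q_{\min},\sigma,\gamma$ and the exponents under discussion. The notation $\tilde O$ also hides powers of $\log(NT)$.

### B. Utility Definitions

Fix a context. Client $i$ receives the fraction $q_ir_i/\sum_jq_jr_j$ of the payment $P$ and bears the cost $c_ir_i$. Put $v_i=q_i/c_i$, and let $X$ be the unique solution of

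$$\sum_i s_i=1,\qquad s_i=(1-X/v_i)_+ .\tag{1}$$

The NE is $r_i=PXs_i/q_i$ [1, Theorems 1 and 2]. The first-order conditions verify this formula when there are ties as well. Thus $s_i$ is client $i$'s share of the payment, and the participants are $S^*(x)=\{i:v_i>X\}$.

For a set $S$ of at least two clients, define

$$F=\log X,\qquad F_S=\log\frac{|S|-1}{\sum_{i\in S}1/v_i},\qquad \Delta_S=F-F_S,\qquad g_i=\log v_i-F .\tag{2}$$

Equation (1) gives $|S|-X\sum_{i\in S}1/v_i\le1$. Hence $\Delta_S\ge0$, with equality for $S=S^*(x)$. We call $g_i$ the *margin* of client $i$. At the equilibrium price, the client earns $e^{g_i}$ per unit of cost, and $s_i=(1-e^{-g_i})_+$.

Taking $S$ to be all clients shows that $X>1/\gamma$. The server's utility $\gamma\log(1+PX)-P$ is therefore largest at $P=\gamma-1/X$, where it equals

$$u_0=\gamma\log(\gamma X)+1/X-\gamma,\qquad \frac{du_0}{dF}=\gamma-\frac1X\in(0,\gamma).\tag{3}$$

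### C. Objective

The regret analyzed in [1] is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}u_0(x)-u_0(x_t)\Big).$$

It charges only for the choice of task. A server that always hires everyone achieves $R_T=\tilde O(\sqrt T)$ (Appendix B), but never settles on the equilibrium participants. We therefore measure client selection as well.

**Definition 1 (Selection Error).** *The selection error $e_t$ is the largest value of $\min\{1,|g_i(x_t)|\}$ over clients $i$ that belong to exactly one of $H_t$ and $S^*(x_t)$. It is zero if the two sets agree.*

A hired client counts whatever the size of its assignment. This matches the feedback model, in which any positive assignment yields a full observation.

**Definition 2 (Attainable Exponents).** *Let $a>0$. A scheme, which may be randomized and may know $N$ and $T$, attains $(a,\rho)$ if on every instance, with probability at least $0.9$,*

$$R_T=\tilde O(T^\rho)\qquad\text{and}\qquad \#\{t:e_t>\epsilon\}=\tilde O(\epsilon^{-a})\ \text{ for all }\epsilon\in(0,1).\tag{4}$$

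*The hidden factors must be the same for all $\epsilon$ and all instances with the given $N$ and $T$.*

For comparison, the hiring rule of OIC gives $\tilde O(N/\epsilon^2)$ rounds with $e_t>\epsilon$ (Appendix B). Definition 2 allows no polynomial factor in $N$. Throughout, we write

$$\kappa=\frac{d(d+1)}{2(d+2)}=\frac m2+\frac1{d+2},\qquad a_d=2+\kappa .$$

## III. Banded OIC: A Task Assignment Scheme for Large Crowds

The design involves two sub-problems.

**P1: Structure of the NE.** Into how many groups must a crowd be divided so that the members of a group can be learned together? (Section III-A)

**P2: Online hiring.** How can the server benefit from these groups without knowing them? (Section III-B)

### A. Covering the NE with Known Service Quality

All contexts lie in the cone $\mathcal C=\{x\ne0:q_i(x)\ge q_{\min}\|x\|\text{ for all }i\}$. A set $B$ of pairs $(x,i)$, with $x\in\mathcal C$ and $i$ a client, is an *$\epsilon$-bundle* if

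$$g_i(x')\ge-7\epsilon\quad\text{for all }(x,i),(x',i')\in B .$$

So every client in a bundle can be hired at every context in it with a small error.

**Theorem 1 (Covering of the NE).** *Let $0<\epsilon\le4/q_{\min}$. The following statements hold for every instance, with constants depending only on $d$ and $q_{\min}$.*

*(a) The pairs with $g_i(x)\ge-\epsilon$ can be covered by $O(\epsilon^{-\kappa}\log(2+1/\epsilon))$ $\epsilon$-bundles.*

*(b) There are $O(\epsilon^{-m/2})$ $\epsilon$-bundles and, for each $n\ge2$, a set $E_n$ of $O(n\epsilon^{-m/2})$ clients with the following property. If $g_i(x)\ge-\epsilon$, and $\Delta_S(x)\le\epsilon$ for some $S$ with $2\le|S|\le n$, then $(x,i)$ lies in one of these bundles or $i\in E_n$.*

*Proof sketch:* Shares sum to one, so only $O(h^{-1-m/2})$ clients have a margin above $h$ anywhere. Each of them gets its own bundle. The other clients never rise far above the threshold, and they fit into about $\sqrt h\,\epsilon^{-d/2}$ bundles. Balancing the two counts gives $\kappa$. Appendix A proves both statements.

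Statement (a) controls selection errors. Statement (b) gives a smaller exponent for regret, because one participant among $n$ has influence $O(1/n)$ on $F$.

### B. Online Task Selection with a Hiring Band

Fix $a\ge a_d$ and put $\beta=(a-m/2)/2>1$. Algorithm 1 has three components.

*1) Optimistic task selection:* Let $V_{i,t}=I+\sum_{t'<t:\,i\in H_{t'}}x_{t'}x_{t'}^\top$, and let $\hat\theta_{i,t}$ be the corresponding ridge estimate. Put $\alpha=1+\sigma\sqrt{d\log(1+T)+2\log(10N)}$, and let $\bar q_i(x)$ be

$$\langle x,\hat\theta_{i,t}\rangle+\alpha\|x\|_{V_{i,t}^{-1}},\quad\text{clipped to }[q_{\min},1].\tag{5}$$

A bar on a quantity from Section II-B means that it is computed from $\bar q$. As in OIC, the server chooses $x_t$ to maximize $\bar u_0$, or equivalently $\bar X$. Barred quantities below are evaluated at $x_t$, and $\bar S_t$ is the optimistic set of participants.

*2) Hiring band:* Define the widths and their weighted mean by

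$$w_{i,t}=\frac{\min\{1,\,2\alpha\|x_t\|_{V_{i,t}^{-1}}\}}{q_{\min}},\qquad \bar w_t=\sum_{i\in\bar S_t}\pi_{i,t}w_{i,t},\qquad \pi_{i,t}=\frac{\bar X/\bar v_i}{|\bar S_t|-1}.\tag{6}$$

The weights $\pi_{i,t}$ sum to one, and each is at most $1/(|\bar S_t|-1)$. OIC hires $\bar S_t$. We also hire a band of clients below the threshold:

$$b_t=\max\Big\{\bar w_t^{1/\beta},\ \max_{i:\ \bar g_i\ge-w_{i,t}}w_{i,t}\Big\},\qquad H_t=\{i:\bar g_i\ge-30b_t\}.\tag{7}$$

The inner maximum includes $\bar S_t$, so $0<\bar w_t\le b_t\le1/q_{\min}$.

*3) Incentivized task execution:* As in OIC, payments are proportional to $\hat q_ir_i$ for announced ratings $\hat q_i$. For $i\in H_t$, set

$$\hat s_i=(1-\nu)\bar s_i+\nu/|H_t|,\qquad \hat q_i=c_i\bar X/(1-\hat s_i).\tag{8}$$

For the other clients, set $\hat s_i=0$ and $\hat q_i=\bar q_i$. For a hired client, $\log(\hat q_i/\bar q_i)$ tends to $(-\bar g_i)_+\le30b_t$ as $\nu\to0$. Choose $\nu\in(0,1)$ so that all these logarithms are at most $31b_t$ in absolute value.

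For these ratings, (1) is solved by $\bar X$ with shares $\hat s_i$. The payment $P=\gamma-1/\bar X$ therefore makes $r_{i,t}=P\bar X\hat s_i/\hat q_i$ an exact NE of the announced game. Its participants are exactly $H_t$.

**Algorithm 1** Banded OIC

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Compute (5) and select $x_t\in\arg\max_{x\in\mathcal A_t}\bar X(x)$.
3. &emsp;Compute $H_t$ from (6) and (7).
4. &emsp;Announce the ratings (8), the payment and the resource usages.
5. &emsp;Observe the hired clients and update their estimates.

### C. Performance Analysis

**Theorem 2 (Upper Bounds).** *In the model of Section II, for every $a\ge a_d$, Algorithm 1 attains*

$$\Big(a,\ \frac12+\frac{d-1}{4a}\Big).$$

*On the same event, $S^*(x_t)\subseteq H_t$ in every round, and $R_T=\tilde O(\sqrt{NT})$. The count in (4) also holds with $e_t$ replaced by the rating error $\max_{i\in H_t}|\log(\hat q_i/q_i(x_t))|$.*

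*Proof sketch:* Round $t$ has selection error $O(b_t)$ and regret $O(b_t^\beta)$. Consider the rounds in which $b_t$ is close to $\epsilon$. Each client in a bundle is hired at every context of that bundle, so a whole bundle is learned at the cost of one linear regression. Theorem 1 then bounds the number of these rounds by $\tilde O(\epsilon^{-a})$. Appendix B gives the details.

For example, when $d=2$ the choice $a=11/4$ gives regret $\tilde O(\min\{\sqrt{NT},T^{13/22}\})$.

## IV. Lower Bounds

### A. Regret versus Convergence

**Theorem 3 (Lower Bounds).** *In the model of Section II, if any scheme attains $(a,\rho)$, then*

$$a\ge a_d\qquad\text{and}\qquad\rho\ge\frac12+\frac{d-1}{4a}.$$

*This holds even if (4) is required only for instances with equal costs, independent Gaussian noise and at most two tasks per round.*

*Proof sketch:* In the first construction, the context sweeps slowly through a cube, and $\Theta(\epsilon^{-\kappa})$ clients reach the threshold one after another. Deciding whether each belongs in the equilibrium takes $\Theta(\epsilon^{-2})$ observations. Collecting them early is itself a selection error.

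In the second construction there are $\Theta(\delta^{-m/2})$ groups of specialists, and each group determines the value of one task. Hiring a group for another task causes an error of order at least $\delta$, which (4) permits only $\tilde O(\delta^{-a})$ times. Over a slightly longer horizon, the groups must be learned separately. Appendix C contains the full proof.

Theorems 2 and 3 together give the equivalence stated in the abstract.

### B. A Single Combined Objective

A platform may prefer to minimize the total loss $L_T=R_T+\sum_te_t$.

**Theorem 4 (Total Loss).** *In the model of Section II, the least $\rho$ for which some scheme guarantees $L_T=\tilde O(T^\rho)$, with probability at least $0.9$ on every instance, is $7/11$ for $d=2$ and $2/3$ for $d\ge3$.*

The proof is in Appendix D. For $d\ge3$, it suffices to hire the entire crowd occasionally. For $d=2$, the hiring band achieves a smaller exponent.

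## V. Conclusion

We determined which regret and selection exponents are compatible with a polylogarithmic dependence on the crowd size in the model of [1]. The answer depends on the context dimension through a covering property of proportional-share equilibria.

The results concern fixed $d$, and we have not optimized the constants, which grow rapidly with $d$. The hard instances use ordered contexts and crowds of size polynomial in $T$. We leave open the exponents for independent random contexts and the full tradeoff at intermediate crowd sizes.

## Appendix A: Proof of Theorem 1

The functions $g_i$ and $\Delta_S$ are unchanged by positive scaling of $x$. It therefore suffices to treat

$$\mathcal X=\{x\in\mathcal C:q_1(x)=2/q_{\min}\}.$$

This is a compact convex subset of a hyperplane. On it, $2/q_{\min}\le\|x\|\le2/q_{\min}^2$, so $q_i\ge2$ for all $i$. Identify the hyperplane isometrically with $\mathbb R^m$, with the origin in $\mathcal X$.

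On $\mathcal X$, the gradient $p_i=\nabla\log v_i$ has norm at most $1/2$, and $\nabla^2\log v_i=-p_ip_i^\top$. With probability weights $\pi_i\propto1/v_i$ on $S$,

$$\nabla F_S=\sum_{i\in S}\pi_ip_i,\qquad \nabla^2F_S=\nabla F_S\nabla F_S^\top-2\sum_{i\in S}\pi_ip_ip_i^\top .$$

Thus $\log v_i$ and $F_S$ have gradients of norm at most $1/2$ and Hessians at least $-I$.

For $z\in\mathbb R^m$, let $\Phi_z(y)=F(y)+\|y\|^2-\langle z,y\rangle$. Fix a minimizer $y_z$ of $\Phi_z$ on $\mathcal X$, and put $D(z,x)=\Phi_z(x)-\Phi_z(y_z)\ge0$. Given $(x,i,S)$, define the *anchors*

$$z_\lambda=2x+\lambda\nabla\log v_i(x)+(1-\lambda)\nabla F_S(x),\qquad\lambda\in[0,1].$$

All anchors lie in a ball of radius $O(1)$. For bounded $r$, let $Z_r$ be an $r$-net of that ball with $O(r^{-m})$ points.

**Lemma 1.** *For all $y\in\mathcal X$, $z\in\mathbb R^m$ and $\lambda\in[0,1]$,*

$$D(z,x)-D(z,y)\le\lambda[g_i(y)-g_i(x)]-(1-\lambda)[\Delta_S(y)-\Delta_S(x)]+\tfrac12\|z-z_\lambda\|^2.\tag{9}$$

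*In particular, suppose that $g_i(x)\ge-\epsilon$, $\Delta_S(x)\le\epsilon$, $\lambda\ge1/2$ and $\|z-z_\lambda\|\le\sqrt\epsilon$. Then*

$$D(z,y)\le D(z,x)+2\epsilon\quad\Longrightarrow\quad g_i(y)\ge-7\epsilon.\tag{10}$$

*Proof.* Let $\psi=\Phi_z+\lambda g_i-(1-\lambda)\Delta_S$. The terms in $F$ cancel, leaving

$$\psi(y)=\lambda\log v_i(y)+(1-\lambda)F_S(y)+\|y\|^2-\langle z,y\rangle .$$

This function is 1-strongly convex on $\mathcal X$, and $\nabla\psi(x)=z_\lambda-z$. Hence $\psi(y)\ge\psi(x)-\frac12\|z-z_\lambda\|^2$, which is (9).

Under the further assumptions, (9) and $\Delta_S(y)\ge0$ give $\lambda[g_i(y)-g_i(x)]\ge-3\epsilon$. This implies (10). ∎

**Lemma 2.** *Fix $y\in\mathcal X$ and $n\ge2$, and let $\Delta=\min_{2\le|S|\le n}\Delta_S(y)$. At most $3n$ clients have $g_i(y)>\Delta$.*

*Proof.* Let $S$ attain the minimum. By (2), $\sum_{i\in S}e^{-g_i(y)}=(|S|-1)e^\Delta$. The shares in $S$ therefore total at least $1-n(e^\Delta-1)$. The remaining shares total at most

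$$\min\{1,\ n(e^\Delta-1)\}\le2n(1-e^{-\Delta}),$$

as one checks separately for $e^\Delta\le2$ and $e^\Delta>2$. A client with margin above $\Delta$ has a share above $1-e^{-\Delta}$. So at most $2n$ such clients lie outside $S$. ∎

**Proof of (a).** Put $h=\epsilon^{(m+1)/(m+3)}$, so that $\epsilon=O(h)$ and

$$h^{-1-m/2}=\sqrt h\,\epsilon^{-(m+1)/2}=\epsilon^{-\kappa}.\tag{11}$$

*Clients with a large margin somewhere.* Call client $i$ *tall* if $g_i(x)>h$ for some $x\in\mathcal X$. Choose $z\in Z_{\sqrt h}$ within $\sqrt h$ of its anchor $z_1$ at that $x$. Then (9), with $\lambda=1$ and $y=y_z$, gives $g_i(y_z)>h/2$.

By (1), only $O(1/h)$ clients have such a margin at any one point. There are thus $O(h^{-1-m/2})$ tall clients. For each of them, its pairs with $g_i(x)\ge-\epsilon$ form one bundle.

*Hitting sets.* Consider the scales $\ell=2^k\sqrt\epsilon\le2$ with $k\ge1$. We claim that for each there is a set $W_\ell$ of size

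$$O\big(\ell^{-1}\epsilon^{-(m-1)/2}\log(2+1/\epsilon)\big)\tag{12}$$

that has a point within $\sqrt\epsilon$ of every segment of length at least $\ell/4$ in the anchor ball.

To see this, round the endpoints to $Z_{\sqrt\epsilon/16}$. This leaves $O(\epsilon^{-m})$ segments, each of length at least $\ell/8$. The $\sqrt\epsilon/2$-neighborhood of each has volume at least $\ell\epsilon^{(m-1)/2}/C$ and lies in a fixed bounded ball. By a union bound, a uniform random sample of size (12) from that ball meets all these neighborhoods with positive probability. This proves the claim.

For $\ell=\sqrt\epsilon$, take $W_\ell=Z_{\sqrt\epsilon}$, whose size also satisfies (12).

*The remaining clients.* Suppose that $i$ is not tall and $g_i(x)\ge-\epsilon$. Take $S=S^*(x)$, so that $\Delta_S(x)=0$. Note that $\|z_1-z_0\|\le1$. Let $\ell$ be the least number of the form $2^k\sqrt\epsilon$, $k\ge0$, with $\ell\ge\|z_1-z_0\|$.

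If $k\ge1$, the segment from $z_{1/2}$ to $z_1$ has length greater than $\ell/4$. In every case, therefore, there are $z\in W_\ell$ and $\lambda\in[1/2,1]$ with $\|z-z_\lambda\|\le\sqrt\epsilon$. Give the pair $(x,i)$ the label

$$\big(\ell,\ z,\ \lfloor D(z,x)/\epsilon\rfloor\big).$$

By (10), pairs with the same label form a bundle.

It remains to count the labels. Apply (9) at $y=y_z$, first with the chosen $\lambda$ and then with $\lambda=0$. Since $i$ is not tall, we obtain

$$D(z,x)\le h+2\epsilon\qquad\text{and}\qquad D(z,x)\le\tfrac12(\ell+\sqrt\epsilon)^2\le2\ell^2 .$$

The last entry of a label thus takes $O(\min\{h,\ell^2\}/\epsilon)$ values. By (12), scale $\ell$ contributes

$$O\big(\min\{h/\ell,\ \ell\}\,\epsilon^{-(m+1)/2}\log(2+1/\epsilon)\big)$$

labels. The sum of $\min\{h/\ell,\ell\}$ over the dyadic scales is $O(\sqrt h)$. Now (11) proves (a). ∎

**Proof of (b).** Suppose that $g_i(x)\ge-\epsilon$ and $\Delta_S(x)\le\epsilon$. Choose $z\in Z_{\sqrt\epsilon}$ within $\sqrt\epsilon$ of $z_{1/2}$.

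If $D(z,x)\le2\epsilon$, place $(x,i)$ in a set $B_z$. By (10), each $B_z$ is a bundle, and there are $O(\epsilon^{-m/2})$ of them.

Otherwise, (9) with $\lambda=1/2$ and $y=y_z$ gives

$$2\epsilon<\tfrac12\big[g_i(y_z)-\Delta_S(y_z)\big]+\tfrac32\epsilon ,$$

so $g_i(y_z)>\Delta_S(y_z)$. If $|S|\le n$, then $i$ is one of the at most $3n$ clients that Lemma 2 counts at $y_z$. Let $E_n$ be the union of these sets of clients over $z\in Z_{\sqrt\epsilon}$. ∎

## Appendix B: Proof of Theorem 2

We use two results of [3]. First, its Theorem 2 and a union bound over clients show that, with probability at least $0.9$,

$$\|\hat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le\alpha\quad\text{for all }i,t .$$

We work on this event. Second, its Lemma 11 shows that any sequence of at most $T$ vectors $y_k$ in the unit ball satisfies

$$\sum_k\|y_k\|^2_{U_k^{-1}}\le2d\log(1+T),\qquad U_k=I+\sum_{j<k}y_jy_j^\top .$$

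Put $\Lambda=8\alpha^2d\log(1+T)/q_{\min}^2=\tilde O(1)$. The next two lemmas hold for optimistic task selection under any hiring rule.

**Lemma 3.** *Let $t_1<t_2<\cdots$ be rounds, and let $i_1,i_2,\dots$ be clients with $i_k\in H_{t_j}$ whenever $j<k$. Then $\sum_kw_{i_k,t_k}^2\le\Lambda$.*

*Proof.* We have $V_{i_k,t_k}\succeq I+\sum_{j<k}x_{t_j}x_{t_j}^\top$. Apply the second result above. ∎

**Lemma 4.** *The regret of round $t$ is at most $\gamma\bar w_t$. Moreover, for all $i$,*

$$\Delta_{\bar S_t}(x_t)\le\bar w_t,\qquad -\bar w_t\le\bar g_i-g_i(x_t)\le w_{i,t}.\tag{13}$$

*Proof.* We have $\bar q_i\ge q_i$ on every task, so (1) gives $\bar F\ge F$ on every task. At $x_t$ we also have $\bar q_i/q_i\le1+w_{i,t}$. Therefore, at $x_t$,

$$F_{\bar S_t}\le F\le\bar F=F_{\bar S_t}+\log\sum_{i\in\bar S_t}\pi_{i,t}\frac{\bar q_i}{q_i}\le F_{\bar S_t}+\bar w_t .$$

Together with $\bar g_i-g_i=\log(\bar q_i/q_i)-(\bar F-F)$, this gives (13).

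Every $x\in\mathcal A_t$ satisfies $F(x)\le\bar F(x)\le\bar F(x_t)\le F(x_t)+\bar w_t$. Now (3) bounds the regret. ∎

**Errors in a single round.** By (7) and (13), every client with $g_i(x_t)\ge-29b_t$ is hired. In particular, $S^*(x_t)\subseteq H_t$.

Every hired client has $w_{i,t}\le30b_t$. Indeed, either it occurs in the inner maximum of (7), or $w_{i,t}<-\bar g_i\le30b_t$. Its true margin is therefore at least $-60b_t$.

Thus $e_t\le60b_t$, the rating error is at most $61b_t$, and the regret of the round is at most $\gamma b_t^\beta$.

**Rounds at one scale.** Fix $1/T\le\delta\le1/q_{\min}$. Let $\mathcal T=\{t:\delta<b_t\le2\delta\}$, and apply Theorem 1 with $\epsilon=4\delta$. In each round of $\mathcal T$, (13) has three consequences:

- Every client in the inner maximum of (7), including every member of $\bar S_t$, has $g_i(x_t)\ge-2w_{i,t}\ge-\epsilon$.
- We have $\Delta_{\bar S_t}(x_t)\le\epsilon$.
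- Every client with $g_i(x_t)\ge-7\epsilon$ is hired, because $7\epsilon<28b_t$.

Suppose that we select at most one pair $(x_t,i)$ from each round of $\mathcal T$. By the third point and Lemma 3, the squared widths of the selected pairs in any one bundle sum to at most $\Lambda$.

First consider the rounds of $\mathcal T$ in which $b_t$ equals the inner maximum. In each, select a client that attains it. Its width exceeds $\delta$, so Theorem 1(a) bounds the number of these rounds by $\tilde O(\delta^{-\kappa-2})$.

In the other rounds of $\mathcal T$ we have $\bar w_t>\delta^\beta$. Let $n_t$ be the least power of two with $n_t\ge|\bar S_t|$, so that $\pi_{i,t}\le2/n_t$. Let $w_t^{\circ}$ be the largest width of a member of $\bar S_t$ whose pair lies in a bundle of Theorem 1(b), or zero if there is none. Jensen's inequality gives

$$\bar w_t^2\le(w_t^{\circ})^2+\frac2{n_t}\sum_{i\in\bar S_t\cap E_{n_t}}w_{i,t}^2 .$$

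Over $\mathcal T$, the first terms sum to $O(\Lambda\delta^{-m/2})$. For the second terms, apply Lemma 3 to each client separately. The rounds with $n_t=n$ contribute at most $2|E_n|\Lambda/n=O(\Lambda\delta^{-m/2})$, and there are $O(\log N)$ values of $n$. Hence the number of rounds of this second kind is $\tilde O(\delta^{-m/2-2\beta})$.

**Summing over scales.** We have $m/2+2\beta=a\ge\kappa+2$. Summing over dyadic scales therefore gives

$$\#\{t:b_t>\delta\}=\tilde O(\delta^{-a}).\tag{14}$$

For $\delta<1/T$ this bound is trivial. It proves the claims about selection and rating errors.

By (14), the $k$th largest $b_t$ is $\tilde O(k^{-1/a})$. Since $\beta<a$,

$$R_T\le\gamma\sum_tb_t^\beta=\tilde O(T^{1-\beta/a})=\tilde O\big(T^{1/2+m/(4a)}\big).$$

Finally, Lemma 3 applied to each client gives $\sum_t\max_{i\in\bar S_t}w_{i,t}^2\le N\Lambda$. By the Cauchy–Schwarz inequality, $R_T\le\gamma\sqrt{N\Lambda T}$. ∎

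*The two comparisons in Section II-C.* If everyone is always hired, Lemma 3 gives $\sum_t\max_iw_{i,t}^2\le\Lambda$, so $R_T\le\gamma\sqrt{\Lambda T}$. If $H_t=\bar S_t$, which is OIC's rule with the estimates (5), then (13) gives $e_t\le\max_{i\in\bar S_t}w_{i,t}$. At most $N\Lambda/\epsilon^2$ rounds then have $e_t>\epsilon$.

## Appendix C: Proof of Theorem 3

**A family of instances.** All costs equal $c=\gamma q_{\min}/3$. The condition on $\gamma$ then holds, and $du_0/dF\ge\gamma/3$.

Contexts are indexed by points $y\in[-3,3]^m$. Each client has a *center* $p_i\in[-3,3]^m$ and a *height* $\omega_i\in[-1,1]$. Put

$$x(y)=\mu\,(1,\ \eta y),\qquad\theta_i=\mu\,\big(1+\eta^2(\omega_i-\|p_i\|^2),\ 2\eta p_i\big).$$

Then $q_i(x(y))=Q(y,\phi_i(y))$, where

$$Q(y,\phi)=\mu^2\big(1+\eta^2(\|y\|^2+\phi)\big),\qquad\phi_i(y)=\omega_i-\|y-p_i\|^2 .$$

We call $\phi_i(y)$ the client's *score*. It satisfies $|\phi_i(y)|\le37m$.

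Fix $\mu\in(\sqrt{q_{\min}},1)$. Then fix $\eta>0$ so small that all contexts and parameters have norm at most one, and that $Q\ge q_{\min}$ and $Q/\mu^2\in[3/4,5/4]$ whenever $|\phi|\le37m$.

Define the *threshold score* $\tau(y)$ by $cX(x(y))=Q(y,\tau(y))$. We use three facts, in which $s\in[-1,1]$.

(F1) If $J\ge2$ clients have score at least $s$, then $\tau\ge s-C/J$. Indeed, $\Delta_S\ge0$ gives $cX\ge(1-1/J)Q(y,s)$.

(F2) If $\sum_i(\phi_i-s)_+\le1$, then $\tau\le s$. Indeed, substituting $Q(y,s)/c$ for $X$ makes the $i$th share in (1) at most $(\phi_i-s)_+$.

(F3) If $|\tau|\le1$, then $|g_i|<1$, and $g_i$ equals $\phi_i-\tau$ times a factor in $[\eta^2/2,1]$. This follows from the mean value theorem.

**A testing lemma.** Both constructions divide $T=Mn$ rounds into $M$ consecutive blocks of length $n$. Block $j$ is associated with a group $G_j$ of clients and a fair bit $\xi_j$. The groups are disjoint.

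The height of a client $i\in G_j$ is a known number plus a hidden perturbation $\zeta_i$. The tuples $(\xi_j,(\zeta_i)_{i\in G_j})$ are independent across $j$, and everything else about the instance is known. The noise is independent $\mathcal N(0,\sigma^2)$.

A *visit* to $G_j$ is a round in which some member of it is hired. A visit is *early* if it precedes block $j$. After known terms are subtracted, the $k$th visit reveals some coordinates of

$$Y_{j,k}=\mu^2\eta^2(\zeta_i)_{i\in G_j}+\text{independent Gaussian noise},$$

whatever the context. We may draw all these vectors in advance.

In each round of block $j$, we will interpret the scheme's decision as a guess of $\xi_j$. Let $n_{\rm wrong}$ be the number of wrong guesses. Let $n_{\rm early}$ be the number of early visits, summed over the groups.

**Lemma 5.** *Suppose that, for every $j$, the laws of $(Y_{j,1},\dots,Y_{j,2n})$ given $\xi_j=0$ and given $\xi_j=1$ are within total variation distance $1/5$. Then every scheme satisfies*

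$$\Pr\big(n_{\rm wrong}+n_{\rm early}\ge T/5\big)\ge1/4 .$$

*Proof.* Call a round $t$ of block $j$ *good* if its guess is right and $G_j$ was visited at most $2n$ times before $t$.

Given $Y_{j,1},\dots,Y_{j,2n}$, a test can simulate the other groups and the scheme, and output the guess of round $t$. It answers arbitrarily if it runs out of data. This test is right whenever $t$ is good, and no test is right with probability above $1/2+1/10$.

The expected number of rounds that are not good is therefore at least $2T/5$. That number is at most $T$, so it is at least $T/5$ with probability at least $1/4$.

If some round of block $j$ follows more than $2n$ visits, then $G_j$ had more than $n$ early visits. These outnumber the rounds of the block. Hence at most $n_{\rm wrong}+n_{\rm early}$ rounds are not good. ∎

A guarantee that holds with probability $0.9$ on every instance also holds with that probability on our random instances. Moreover, if (4) holds and $0<k<a$, then summing over dyadic ranges of $e_t$ gives

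$$\sum_{t:\ e_t\ge\delta/C}(e_t/\delta)^k=\tilde O(\delta^{-a}).\tag{15}$$

In both constructions we let $\epsilon\to0$, and $N$ and $T$ are polynomial in $1/\epsilon$.

**Construction I: $a\ge a_d$.** Put $h=\epsilon^{(m+1)/(m+3)}/C_1$, where $C_1$ is a large constant. Then $h/\epsilon\to\infty$. Let $y_1,\dots,y_M$ be the points of

$$\Big(\tfrac{\epsilon}{\sqrt h}\mathbb Z\times\big(\sqrt{2\epsilon}\,\mathbb Z\big)^{m-1}\Big)\cap[0,1]^m,$$

in nondecreasing order of their first coordinate. We have $M=\Theta(\sqrt h\,\epsilon^{-(m+1)/2})=\Theta(\epsilon^{-\kappa})$.

Block $j$ offers only the task $x(y_j)$. Group $G_j$ consists of one *test client*, with center $y_j+(\sqrt h,0,\dots,0)$ and height $h+(2\xi_j-1)\epsilon$. For each $j$, we also add $\lceil\epsilon^{-2}\rceil$ known clients with center $y_j$ and height zero.

Take $n=\lfloor\epsilon^{-2}/C_2\rfloor$. The Kullback–Leibler divergence between the two laws in Lemma 5 is $4n\mu^4\eta^4\epsilon^2/\sigma^2$. By Pinsker's inequality, the lemma applies when the constant $C_2$ is large. The horizon is $T=\Theta(\epsilon^{-a_d})$.

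*Thresholds.* At $y_j$, only test clients whose centers are within $2\sqrt h$ can have a positive score. There are $O((h/\epsilon)^{(m+1)/2})$ of them, and each score is at most $2h$. The positive scores thus total $O(C_1^{-(m+3)/2})$, which is at most one when $C_1$ is large. For small $\epsilon$, (F1) and (F2) give

$$-\epsilon/2\le\tau(y_j)\le0 .$$

*Wrong guesses.* Test client $j$ has score $(2\xi_j-1)\epsilon$ at $y_j$. It participates in the equilibrium exactly when $\xi_j=1$. Interpret hiring it as the guess $1$, and rejecting it as the guess $0$. By (F3), a wrong guess gives $e_t\ge\epsilon/C$.

*Early visits.* For $j'>j$, write $y_{j'}-y_j=(k_1\epsilon/\sqrt h,\ \sqrt{2\epsilon}\,k_2)$. Here $k_1\ge0$ is an integer, $k_2\in\mathbb Z^{m-1}$, and $k_1+\|k_2\|^2\ge1$. The score of test client $j'$ at $y_j$ is at most

$$h+\epsilon-\big(\sqrt h+k_1\epsilon/\sqrt h\big)^2-2\epsilon\|k_2\|^2\le-\epsilon\,(k_1+\|k_2\|^2).$$

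Hiring it in block $j$ therefore gives $e_t\ge\epsilon(k_1+\|k_2\|^2)/C$. For $s\ge1$, there are $O(s^{d/2})$ pairs $(k_1,k_2)$ with $k_1+\|k_2\|^2\le s$. Consequently,

$$n_{\rm wrong}+n_{\rm early}\le C\sum_{t:\ e_t\ge\epsilon/C}(e_t/\epsilon)^{d/2}.\tag{16}$$

Suppose that a scheme attains some $a<a_d$. Since $a_d>d/2$, we may increase $a$ so that $d/2<a<a_d$. By (15), with probability at least $0.9$, the right side of (16) is $\tilde O(\epsilon^{-a})=o(T)$. This contradicts Lemma 5.

**Construction II: the regret exponent.** Let $\delta\ge4\epsilon$ also tend to zero. Let $y_1,\dots,y_M$ be the points of $\sqrt\delta\,\mathbb Z^m\cap[1,2]^m$, so that $M=\Theta(\delta^{-m/2})$. Put $n=\lfloor\epsilon^{-2}\rfloor$ and $J=\lceil\epsilon^{-5}\rceil$.

Group $G_j$ has $J$ clients with center $y_j$. If $\xi_j=0$, all their heights are zero. If $\xi_j=1$, each height is independently $\epsilon$ with probability $\epsilon^3$, and zero otherwise.

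Let $y_j'$ be the negative multiple of $y_j$ with $\|y_j'\|^2=\|y_j\|^2+\epsilon/2$. Add $J$ known clients with center $y'_j$ and height zero. Block $j$ offers the two tasks $x(y_j)$ and $x(y'_j)$.

*Indistinguishability.* For $2n$ observations of one client, the chi-squared divergence of the law under $\xi_j=1$ from the law under $\xi_j=0$ is

$$\epsilon^6\big(\exp(2n\mu^4\eta^4\epsilon^2/\sigma^2)-1\big)=O(\epsilon^6).$$

Clients are independent given $\xi_j$, so the divergence for the whole group is $(1+O(\epsilon^6))^J-1=O(\epsilon)$. Lemma 5 therefore applies for small $\epsilon$.

*Thresholds.* At $y'_j$, no score is positive. At $y_j$, every client outside $G_j$ has a negative score. By (F1) and (F2),

$$\tau(y_j')\in[-\epsilon/4,\,0],\qquad\tau(y_j)\in[-\epsilon/4,\,\epsilon],$$

and $\tau(y_j)\le0$ if $\xi_j=0$.

By a Chernoff bound, with probability at least $1-Me^{-\epsilon^{-2}/8}=1-o(1)$, every group with $\xi_j=1$ has at least $\epsilon^{-2}/2$ clients of height $\epsilon$. On this event, (F1) gives $\tau(y_j)\ge3\epsilon/4$ whenever $\xi_j=1$.

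*Wrong guesses.* On that event, the values of $\|y\|^2+\tau(y)$ at the two tasks differ by at least $\epsilon/4$. The task $x(y_j)$ is better exactly when $\xi_j=1$. Interpret choosing it as the guess $1$, and choosing the other task as the guess $0$. Since $du_0/dF\ge\gamma/3$, each wrong guess incurs regret at least $\epsilon/C$.

*Early visits.* Suppose that the scheme chooses $y\in\{y_j,y_j'\}$ and hires a member of $G_{j'}$ with $j'\ne j$. Then $\|y-y_{j'}\|^2\ge\delta$. The member's score is below $\tau(y)$ by at least

$$\|y-y_{j'}\|^2-5\epsilon/4\ge\tfrac12\|y-y_{j'}\|^2 .$$

Thus $e_t\ge\|y-y_{j'}\|^2/C\ge\delta/C$. Counting grid points, at most $O((e_t/\delta)^{m/2})$ other groups are visited in that round.

With probability $1-o(1)$, we therefore have

$$n_{\rm wrong}+n_{\rm early}\le\frac{CR_T}{\epsilon}+C\sum_{t:\ e_t\ge\delta/C}(e_t/\delta)^{m/2}.\tag{17}$$

Now let a scheme attain $(a,\rho)$. Construction I gives $a\ge a_d>2+m/2$. Fix $a'>a$ and choose $\delta=\epsilon^{2/(a'-m/2)}$. Then $\delta\ge4\epsilon$ for small $\epsilon$, and $T=\Theta(\delta^{-a'})$.

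With probability at least $1/4-1/10-o(1)>0$, the event of Lemma 5 occurs and both (4) and (17) hold. By (15), the sum in (17) is then $\tilde O(\delta^{-a})=o(T)$. Hence

$$R_T\ge\epsilon T/C=\Theta\big(T^{1/2+m/(4a')}\big).$$

Comparing with (4) gives $\rho\ge1/2+m/(4a')$. Letting $a'$ decrease to $a$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

**Upper bound for $d=2$.** Run Algorithm 1 with $a=11/4$. By (14),

$$\sum_te_t\le60\sum_tb_t=\tilde O(T^{1-1/a})=\tilde O(T^{7/11}).$$

The regret is $\tilde O(T^{13/22})$, which is smaller.

**Upper bound for $d\ge3$.** Select tasks optimistically. If $\max_iw_{i,t}>T^{-1/3}$, hire everyone, using (8) with $\nu=1/2$. Otherwise hire $\bar S_t$.

By Lemma 3, there are at most $\Lambda T^{2/3}$ rounds of the first kind. By Lemma 4, each has loss $O(1)$. In every other round, Lemma 4 gives $e_t\le T^{-1/3}$ and regret at most $\gamma T^{-1/3}$. Hence $L_T=\tilde O(T^{2/3})$.

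**Lower bound for $d=2$.** In Construction I, $T=\Theta(\epsilon^{-11/4})$, and (16) gives $n_{\rm wrong}+n_{\rm early}\le CL_T/\epsilon$. By Lemma 5, every scheme has

$$L_T\ge\epsilon T/C=\Theta(T^{7/11})$$

with probability at least $1/4$.

**Lower bound for $d\ge3$.** Use Construction II in dimension three, padding all vectors with zeros, and take $\delta=4\epsilon$. Then $T=\Theta(\epsilon^{-3})$, and (17) gives $n_{\rm wrong}+n_{\rm early}\le CL_T/\epsilon$. By Lemma 5, every scheme has

$$L_T\ge\epsilon T/C=\Theta(T^{2/3})$$

with probability at least $1/4-o(1)$.

For small $\epsilon$, both probabilities exceed $1/10$. No smaller exponent can therefore be guaranteed with probability $0.9$ on every instance. ∎
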